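\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\title{\LARGE\bf Defect-Corrected Neural Operator Predictors for Semi-Global\\
Asymptotic Stabilization of $C^1$ Systems under Delayed Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictor feedback compensates input delays from sampled measurements, and its costly prediction step can be delegated to a neural operator. The existing guarantee for this design assumes input-to-state stability (ISS) and bounded sampling gaps, and it leaves a residual set by the learning error. In this work, we remove the residual. Our controller integrates the known plant model in real time and uses the neural operator to estimate the error of its current prediction. We consider forward complete plants that are $C^1$ in the state and admit a locally Lipschitz, globally asymptotically stabilizing feedback. In the absence of noise and disturbances, every operator whose uniform error is below an explicit threshold yields semi-global asymptotic stability, and the state converges exponentially to a trajectory of the delay-free loop. Neither ISS, nor local exponential stability, nor accuracy of the operator's derivatives is required. With a second real-time copy of the model, one threshold serves all sampling schedules, including those with unbounded gaps. Small estimation errors and disturbances leave a residual that is independent of the learning error. For plants that are only locally Lipschitz, the same controller gives practical stability without ISS. Lastly, we give an integration-free design that is semi-globally exponentially stabilizing when measurements are exact, gaps are bounded and the nominal loop has a Hurwitz linearization.
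\end{abstract}

\section{Introduction}
A controller that acts through a long delay must predict the state on which its input will act. When the state is only sampled, it must also carry this prediction from one measurement to the next. Learned predictors make the first task fast, but their error does not vanish at the equilibrium.

Bhan, Quawas, Krstic and Shi \cite{source} give two neural operator designs for this problem. Assuming an ISS nominal loop and sampling gaps of at most $h$, their Theorem~1 states the semi-global estimate
\begin{equation}\label{eq:old}
\Gamma(t)\le\beta^*(\Gamma(0),t)+\alpha^*(\delta(\epsilon)).
\end{equation}
Here $\Gamma$ is the size of the state and input history, and $\epsilon$ is the uniform error of the operator. They take $\delta(\epsilon)=\epsilon$ under uniform sampling and $\delta(\epsilon)=\epsilon e^{ch}$ otherwise.

In this work, we change how the operator is used. Theorem~\ref{thm:main} shows that, for plants that are $C^1$ in the state and in the absence of noise and disturbances, the last term of \eqref{eq:old} can be made zero at a fixed $\epsilon>0$. The ISS assumption is dropped, and a second copy of the model removes the bound $h$ as well. The nominal transient is also recovered: the state obeys the nominal $\mathcal{KL}$ bound from a slightly larger initial value, and it approaches a nominal trajectory exponentially. Theorem~\ref{thm:free} removes the residual without any online integration, provided the nominal loop has a Hurwitz linearization and the gaps are bounded.

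\paragraph{Predictor feedback designs}
Exact predictors stabilize forward complete systems under continuous \cite{krstic} and sampled \cite{kk12} measurements. Approximate predictors are known to give exact convergence for globally Lipschitz systems \cite{kar} and for systems with a compact absorbing set \cite{kkal}. The recent sequential predictors of Yu and Lin \cite{yulin} require global Lipschitz continuity, together with exponential stabilizability or ISS, and their number of model copies grows with the delay. Neural operator predictors \cite{l4dc,adaptive,source} give practical stability.

The closest result with exact convergence is due to Karafyllis and Krstic \cite[Theorem 1.1]{kk14}. It gives global stabilization of forward complete $C^1$ systems by an Euler predictor under bounded sampling gaps, provided the nominal loop is also locally exponentially stable. Its mechanism is a prediction error that is small \emph{relative to the state}. Example~2 shows that this mechanism can fail without local exponential stability. We instead make the prediction error small \emph{relative to its own past}, so that it decays however slowly the state converges. Corollary~\ref{cor:global} thereby obtains global asymptotic stabilization with Euler predictors without that hypothesis.

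Several ingredients are borrowed. Comparing a measurement with a delayed model output goes back to Smith \cite{smith}. Our reset is an inexact Newton step for multiple shooting. This is the principle behind the parareal method \cite{lmt,gv}, which has been run with neural operators as coarse solvers \cite{pamela}. Taking one such step per update is in the spirit of real-time iterations \cite{diehl}. The inter-sample predictor is from \cite{kkrav}. Scaling near the origin to obtain state-dependent network errors is used in \cite{liyou}. Our contribution is the moving-window reset, driven by operator values alone, and its closed-loop analysis.

\paragraph{Notation}
The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $\|\cdot\|$ the supremum of a function over its domain. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $B_r=B(0,r)$. The projection onto a closed ball $B$ is $\Pi_B$. Input histories $U_t(\theta)=U(t+\theta)$, $\theta\in[-D,0)$, are bounded and measurable. We set $\Gamma(t)=|X(t)|+\|U_t\|$.

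\section{Problem Formulation and Control Design}
We study the plant
\begin{equation}\label{eq:plant}
\dot X(t)=f(X(t),U(t-D))+d(t),
\end{equation}
with $X\in\R^n$, $U\in\R^m$, a known delay $D>0$ and a bounded measurable disturbance $d$. Measurements $X(T_i)+v_i$ arrive at times $0=T_0<T_1<\cdots$ that have no finite accumulation point.

\begin{assumption}\label{a:lip}
$f$ is locally Lipschitz and $f(0,0)=0$.
\end{assumption}
\begin{assumption}\label{a:fc}
The system $\dot X=f(X,u)$ is forward complete for measurable, locally bounded inputs.
\end{assumption}
\begin{assumption}\label{a:gas}
There are a locally Lipschitz $\kappa$ with $\kappa(0)=0$ and $\beta\in\mathcal{KL}$ such that all solutions of
\begin{equation}\label{eq:nom}
\dot\xi=F(\xi):=f(\xi,\kappa(\xi))
\end{equation}
satisfy $|\xi(t)|\le\beta(|\xi(0)|,t)$ for $t\ge0$.
\end{assumption}
\begin{assumption}\label{a:c1}
The partial derivative $f_x$ exists and is continuous on $\R^n\times\R^m$.
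\end{assumption}

We call the solutions of \eqref{eq:nom} \emph{nominal}. Assumptions~\ref{a:lip}--\ref{a:gas} correspond to the first three assumptions of \cite{source}. The fourth assumption there is ISS, which we never use. Our Assumption~\ref{a:c1} is not made in \cite{source}, and it is needed only to remove the residual.

The controller acts at update times $t_k$ satisfying
\begin{equation}\label{eq:upd}
t_0=0,\qquad 0<\tau\le t_{k+1}-t_k\le H,
\end{equation}
and at $t_k$ it has an estimate $Y_k$ of $X(t_k)$. Section~\ref{sec:stab} obtains $t_k$ and $Y_k$ from the measurements. For $t\in[t_k,t_{k+1})$ we use the flow of \cite{kk14,source},
\begin{equation}\label{eq:flow}
U(t)=\kappa(\hat Z(t)),\qquad \dot{\hat Z}(t)=f(\hat Z(t),U(t)).
\end{equation}
The signal $\hat Z$ is right-continuous, with jumps $J_k=\hat Z(t_k)-\hat Z(t_k^-)$ for $k\ge1$. Its prediction error is
\[
\Delta(t)=\hat Z(t)-X(t+D).
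\]
As in the second design of \cite{source}, the model is integrated only in real time, and all look-ahead across the delay comes from the learned operator.

In \cite{source}, each reset overwrites $\hat Z$ with the operator output, which injects a new error of order $\epsilon$. However, the controller knows where its present error came from. It observes $\Delta(t_k-D)\approx\hat Z(t_k-D)-Y_k$, and it knows the jumps it has made since. We use the operator to transport these defects to time $t_k$, and then subtract them.

\section{Defect-corrected neural operator predictors}
\begin{definition}(\textit{Prediction operators})
For $X\in\R^n$ and a history $U$, let $\cP(X,U)=P$ solve
\[
P(\theta)=X+\int_{-D}^{\theta}f(P(s),U(s))\,ds,\quad\theta\in[-D,0].
\]
For $h>0$, let $\cM(X,U)$ be the nominal solution on $[0,h]$ that starts at $\cP(X,U)(0)$.
\end{definition}

Define
\[
K_s=\{(X,U):|X|\le s,\ \|U\|\le s\},\quad a(s)=\sup_{K_s}\|\cP\|.
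\]
A forward complete system has bounded reachable sets for bounded initial states, inputs and times \cite[Prop.~5.1]{lsw}. Hence $s\le a(s)<\infty$.

Fix a training radius $\bar R>0$. Let $L>0$ be such that $|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|)$ on $B_{a(\bar R)}\times B_{\bar R}$, and put
\[
E=e^{LD},\qquad C_\cP=\max(1,LD)E.
\]
Under Assumption~\ref{a:c1}, let $\omega(s)$ be the supremum of $|f_x(x,u)-f_x(x',u)|$ on the same set over $|x-x'|\le s$. Then $\omega(s)\to0$ as $s\to0$. Gronwall's inequality gives the following known bound.

\begin{lemma}\label{lem:lip}(\cite{l4dc})
Under Assumptions~\ref{a:lip} and \ref{a:fc}, on $K_{\bar R}$,
\[
\|\cP(X,U)-\cP(X',U')\|\le C_\cP(|X-X'|+\|U-U'\|).
\]
In particular, $\|\cP(X,U)\|\le C_\cP(|X|+\|U\|)$.
\end{lemma}

\begin{definition}(\textit{Accuracy})
An operator $\hat\cP$ is \emph{$\epsilon$-accurate} if $\|\hat\cP(X,U)-\cP(X,U)\|\le\epsilon$ on $K_{\bar R}$. The same term applies to an approximation $\hat\cM$ of $\cM$ with measurable outputs.
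\end{definition}

Resets make $U$ discontinuous, so closed-loop histories do not lie in the compact subsets of $C^1$ used in \cite[Lemma~3]{source}. The next lemma covers all of $K_{\bar R}$, with the averaging structure of \cite{lls}. It gives no size bound. For such bounds with Sobolev inputs, see \cite{zrs}.

\begin{lemma}\label{lem:uat}
Let Assumptions~\ref{a:lip} and \ref{a:fc} hold, and fix a continuous nonpolynomial activation. For every $\epsilon>0$ there are finite feedforward networks $\psi,\Psi$ such that
\[
\hat\cP(X,U)(\theta)=\Psi\Big(\theta,X,\int_{-D}^0\psi(s,U(s))\,ds\Big)
\]
is $\epsilon$-accurate. Under Assumption~\ref{a:gas}, the same is true for $\cM$.
\end{lemma}
The proof is in Appendix~\ref{app:uat}.

The operator returns a whole trajectory. Thus $n+1$ evaluations, which can be made in one batch, estimate the transition matrix from every point of the delay window to its end.

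\begin{definition}(\textit{Transport gain})
Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Given $(X,U)$, let $S(\theta)$ have columns
\[
\frac{\hat\cP(X+\sqrt\epsilon\,\mathbf e_j,U)(\theta)-\hat\cP(X,U)(\theta)}{\sqrt\epsilon}.
\]
Set $G(\theta)=S(0)S(\theta)^{-1}$, or $G(\theta)=0$ if $S(\theta)$ is singular.
\end{definition}

\begin{lemma}\label{lem:gain}
Let Assumptions~\ref{a:lip}, \ref{a:fc} and \ref{a:c1} hold, let $\hat\cP$ be $\epsilon$-accurate, and let $|X|+\sqrt\epsilon\le\bar R$ and $\|U\|\le\bar R$. Let $\Phi(\theta)$ be the transition matrix, from time $\theta$ to time $0$, of
\begin{equation}\label{eq:var}
\dot x(s)=f_x\big(\cP(X,U)(s),U(s)\big)x(s).
\end{equation}
If
\[
g(\epsilon):=4\sqrt n\,E^2\big(2\sqrt\epsilon+DE\,\omega(E\sqrt\epsilon)\big)\le1,
\]
then $|G(\theta)-\Phi(\theta)|\le g(\epsilon)$ for all $\theta\in[-D,0]$.
\end{lemma}
The proof is in Appendix~\ref{app:gain}. It does not require $\hat\cP$ to be continuous.

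\begin{definition}(\textit{Defect-corrected reset})\label{def:reset}
Let $\hat P_k=\hat\cP(Y_k,U_{t_k})$, and let $G_k$ be the transport gain at $(Y_k,U_{t_k})$. Initialize by
\begin{equation}\label{eq:init}
\hat Z(0)=\Pi_{B_{r_0}}\hat P_0(0),\quad r_0=C_\cP(|Y_0|+\|U_0\|).
\end{equation}
For $k\ge1$, set
\begin{equation}\label{eq:reset}
\hat Z(t_k)=\Pi_{B(\hat P_k(0),\epsilon)}\big(\hat Z(t_k^-)-\hat\Delta_k\big),
\end{equation}
where $\hat\Delta_k=0$ if $t_k<D$, and otherwise
\begin{align}
\hat\Delta_k={}&G_k(-D)\big(\hat Z(t_k-D)-Y_k\big)\nonumber\\
&+\sum_{j:\,t_k-D<t_j<t_k}G_k(t_j-t_k)J_j.\label{eq:est}
\end{align}
\end{definition}

The projection keeps the reset within $\epsilon$ of the direct prediction used in \cite{source}. Inside that ball, the learning error multiplies past defects instead of being added to the state.

\section{Stability Analysis}\label{sec:stab}
Fix any $\tau>0$. We obtain the update times and estimates in one of two ways.

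\noindent\textbf{Case 1 (Bounded sampling, one model copy).}
Suppose the samples continue forever with $T_{i+1}-T_i\le h$. Let $t_{k+1}$ be the first sampling time not smaller than $t_k+\tau$, and let $Y_k$ be the measurement at $t_k$. Then \eqref{eq:upd} holds with $H=h+\tau$.

\noindent\textbf{Case 2 (Arbitrary sampling, two model copies).}
The gaps may be unbounded, and the measurements may stop. Between samples, run
\[
\dot Y(t)=f(Y(t),U(t-D)),\qquad Y(T_i)=X(T_i)+v_i.
\]
Put $t_k=k\tau$ and $Y_k=Y(t_k)$. Then \eqref{eq:upd} holds with $H=\tau$.

In both cases the perturbations are measured by
\begin{equation}\label{eq:nu}
\nu=\sup_k|Y_k-X(t_k)|+(1+D+H)\|d\|.
\end{equation}
If $d=0$ and all $v_i=0$, then $\nu=0$ in both cases. Given a radius $R>0$ of initial data, we choose the training radius by
\begin{gather}
\rho=a(R)+2,\qquad b=\beta(\rho,0),\nonumber\\
\bar R=\max\Big\{b+3,\ \max_{|x|\le b+2}|\kappa(x)|\Big\}.\label{eq:radius}
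\end{gather}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:lip}--\ref{a:c1} hold. Let $R,\lambda>0$ and $0<\tau\le H$, and define $\bar R$ by \eqref{eq:radius}. There exist $\epsilon^*,\nu^*,C>0$, $\gamma,\alpha^*\in\mathcal K$ and $\beta^*\in\mathcal{KL}$ with the following property.

Take any $\epsilon\in(0,\epsilon^*]$, any $\epsilon$-accurate $\hat\cP$ and any update times satisfying \eqref{eq:upd}. If $\Gamma(0)\le R$ and $\nu\le\nu^*$, then the solution of \eqref{eq:plant}, \eqref{eq:flow}, \eqref{eq:init}--\eqref{eq:est} exists for all $t\ge0$ and satisfies
\begin{equation}\label{eq:main}
\Gamma(t)\le\beta^*(\Gamma(0),t)+\alpha^*(\nu).
\end{equation}
Moreover, with $\epsilon_0=\min\{\epsilon,\Gamma(0)\}$,
\begin{align}
|\Delta(t)|&\le C\big(\epsilon_0e^{-\lambda t}+\nu\big),\label{eq:err}\\
|X(t+D)|&\le\beta\big(|X(D)|+C\epsilon_0,\,t\big)+\gamma(\nu).\label{eq:same}
\end{align}
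If $\nu=0$, there is a nominal solution $\xi$ such that
\begin{equation}\label{eq:shadow}
|X(t+D)-\xi(t)|\le C\epsilon_0e^{-\lambda t},\qquad t\ge0.
\end{equation}
Without Assumption~\ref{a:c1}, the same statement holds for \eqref{eq:main}--\eqref{eq:same} with $\nu+\epsilon$ in place of $\nu$ on their right-hand sides.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\nu=0$, \eqref{eq:main} is semi-global asymptotic stability. In Case~2, none of the constants depends on the sampling schedule.

The threshold is explicit. Let $C_\kappa$ be a Lipschitz constant of $\kappa$ on $B_{b+2}$ and let $L_F=L(1+C_\kappa)$. Increasing $\lambda$ if necessary, assume $\lambda\ge L_F+1$. Put
\begin{gather*}
Q=e^{LH},\quad N=\lceil D/\tau\rceil,\quad c_1=2C_\cP EQe^{\lambda(D+H)},\\
\eta(\epsilon)=2Ng(\epsilon)+DE\,\omega(5QE\epsilon).
\end{gather*}
Under Assumption~\ref{a:c1}, it suffices that
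\begin{equation}\label{eq:thr}
Qe^{\lambda(D+H)}\eta(\epsilon^*)\le\tfrac12,\quad
\max\{8QE,L_Fc_1\}\,\epsilon^*\le1.
\end{equation}
The nominal decay rate does not appear here, since $\beta$ enters only through the overshoot $b$. If $f_x$ is locally Lipschitz, then $\eta(\epsilon)=O(\sqrt\epsilon)$, and the admissible rate $\lambda$ is at least $\ln(1/\epsilon)/(2(D+H))-O(1)$ as $\epsilon\to0$.

Long gaps still amplify noise. In Case~2 with gaps of at most $h$ and small perturbations, induction on $k$ and Gronwall's inequality give
\[
|Y_k-X(t_k)|\le e^{Lh}\big(\sup_i|v_i|+h\|d\|\big).
\]
Thus the exponential factor multiplies the noise and the disturbance, but not $\epsilon$. Exact convergence also presumes an exact model in \eqref{eq:flow}. Model mismatch is part of $d$. An integration defect in \eqref{eq:flow} enters the equation for $\Delta$ in the same way as $d$, and is covered by adding its bound to $\|d\|$ in \eqref{eq:nu}.

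\begin{corollary}(\textit{Global stabilization})\label{cor:global}
Let Assumptions~\ref{a:lip}--\ref{a:c1} hold and let $\nu=0$. For each integer $R\ge1$, fix an operator that meets the accuracy requirement of Theorem~\ref{thm:main}, for instance an Euler scheme with enough steps. At $t=0$, select $R=\max\{1,\lceil\Gamma(0)\rceil\}$. Then there is $\bar\beta\in\mathcal{KL}$ such that $\Gamma(t)\le\bar\beta(\Gamma(0),t)$ for all initial data.
\end{corollary}

This uses a family of operators rather than a single finite network. The next corollary covers tracking, and needs no equilibrium.

\begin{corollary}(\textit{Tracking})\label{cor:track}
Let $f$ be locally Lipschitz and satisfy Assumptions~\ref{a:fc} and \ref{a:c1}. Let $\kappa(t,x)$ be continuous, and bounded and Lipschitz in $x$ on bounded sets, uniformly in $t$. Suppose that the solutions of $\dot\xi=f(\xi,\kappa(t,\xi))$ with $\xi(0)$ in any bounded set are uniformly bounded on $[0,\infty)$. Use $\kappa(t,\hat Z)$ in \eqref{eq:flow}, initialize by $\hat Z(0)=\hat P_0(0)$, and let $\nu=0$. Then, for all $R,\lambda,\tau,H$, there are $\bar R,\epsilon^*,C$ such that \eqref{eq:err} and \eqref{eq:shadow} hold with $\epsilon_0=\epsilon$ whenever $\Gamma(0)\le R$ and $\hat\cP$ is $\epsilon$-accurate with $\epsilon\le\epsilon^*$.
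\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.

The first design of \cite{source} learns $\cM$ and integrates nothing online. Its residual can also be removed, under a stronger local hypothesis. With $q_i=\min\{1,\Gamma(T_i)/\sqrt\epsilon\}$, apply $U=\kappa(\hat Z)$ on $[T_i,T_{i+1})$, where
\begin{equation}\label{eq:scaled}
\hat Z(t)=q_i\,\hat\cM\big(X(T_i)/q_i,\,U_{T_i}/q_i\big)(t-T_i).
\end{equation}
Set $\hat Z=0$ there if $q_i=0$. This takes one evaluation per sample and no retraining.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{a:lip}--\ref{a:gas} hold, let $f$ and $\kappa$ be differentiable at the origin, and let $F'(0)$ be Hurwitz. Let $d=0$ and $v_i=0$. For all $R,h>0$ there are $\bar R,\epsilon^*,C,\mu>0$ such that \eqref{eq:scaled} gives
\[
\Gamma(t)\le Ce^{-\mu t}\Gamma(0),\qquad t\ge0,
\]
for every $\epsilon$-accurate $\hat\cM$ with $0<\epsilon\le\epsilon^*$, every infinite schedule with gaps of at most $h$, and all $\Gamma(0)\le R$.
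\end{theorem}
The proof is in Appendix~\ref{app:free}.

\section{Analytical Examples}
Both examples use the plant $\dot X(t)=X(t)+U(t-D)$ with exact samples at $T_i=ih$. Write $p_i=X(T_i+D)$.

\noindent\textbf{Example 1 (The reset has to change).}
Let $\kappa(x)=-2x$, which satisfies all the assumptions of \cite{source}. With $\hat\cP=\cP+\epsilon$, the direct reset $\hat Z(T_i)=\hat P_i(0)$ gives
\[
p_{i+1}=e^{-h}p_i-2\epsilon\sinh h,\qquad p_i\to-\epsilon(1+e^h).
\]
With $\hat\cM=\cM+\epsilon$, the unscaled sampling-horizon law gives
\[
p_{i+1}=e^{-h}p_i-2\epsilon(e^h-1),\qquad p_i\to-2\epsilon e^h.
\]
Both designs of \cite{source} therefore have a true residual of at least $\epsilon e^h$. For the sampling-horizon law, $\Delta(T_i+s)=\epsilon(2e^s-1)$, because the plant runs in open loop between samples. So the gain $\alpha^*$ in \eqref{eq:old} must depend on $h$ even when $\delta(\epsilon)=\epsilon$.

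Now use the same operator $\cP+\epsilon$ in Definition~\ref{def:reset}. The gains $G_k$ are exact and the plant is linear. Hence $\hat\Delta_k=\Delta(t_k^-)$ for $t_k\ge D$, and $\Delta$ vanishes from the first such update onward.

\noindent\textbf{Example 2 (Small relative error is not enough).}
Let $\kappa(x)=-x-x^3/(1+x^4)$. The nominal loop $\dot\xi=-\xi^3/(1+\xi^4)$ is globally asymptotically stable. It is not locally exponentially stable. It is not ISS either, since adding $1$ to the input makes the state unbounded. Thus neither \cite{source} nor \cite{kk14} applies.

Use the direct reset with $\hat\cP=(1-\sigma)\cP$ and $0<\sigma<1$. To first order in $p_i$, the signal $\hat Z$ is constant between samples and $U=-(1-\sigma)p_i$. Therefore
\[
p_{i+1}=\big(1+\sigma(e^h-1)\big)p_i+o(p_i),
\]
and the origin is unstable for every $\sigma$ and $h$. By Theorem~\ref{thm:main}, the same operator gives asymptotic stability under Definition~\ref{def:reset} with $\epsilon=\sigma a(\bar R)$, once $\sigma$ is small.

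\section{Conclusion}
For plants that are $C^1$ in the state, a neural operator of fixed, sufficiently small uniform error suffices for semi-global asymptotic stabilization from exact samples, without ISS or local exponential stability. The cost is $n+1$ operator evaluations per update, storage of $\hat Z$ over one delay window, and one or two real-time copies of an exact model. We do not know whether the residual can be removed at this cost for every locally Lipschitz plant. The threshold \eqref{eq:thr} is a worst-case bound, and we have not tested the design numerically.

\appendix
\subsection{Proof of Lemma~\ref{lem:uat}}\label{app:uat}
\begin{proof}
We use the fact that one-hidden-layer networks with a continuous nonpolynomial activation are dense in the continuous functions on any compact set \cite{leshno}. Fix $\delta>0$.

The set $\cP(K_{\bar R})$ is bounded and uniformly Lipschitz in $\theta$, hence totally bounded. It follows that the functions
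\[
\varphi_{P,\theta}(s,u)=\mathbf 1_{\{s\le\theta\}}f(P(s),u),
\]
for $P\in\cP(K_{\bar R})$ and $\theta\in[-D,0]$, form a totally bounded set in the norm $\int_{-D}^0\max_{|u|\le\bar R}|\varphi(s,u)|\,ds$. Each is a limit of continuous functions in this norm. So there are finitely many networks such that every $\varphi_{P,\theta}$ is within $\delta$ of one of them. Stack them into $\psi$ and put
\[
\Lambda(X,U)=\Big(X,\int_{-D}^0\psi(s,U(s))\,ds\Big).
\]

Suppose $|\Lambda(X,U)-\Lambda(X',U')|\le\delta$, and let $P,P'$ be the two predictions. For every $\theta$,
\[
\Big|\int_{-D}^\theta\big[f(P,U)-f(P,U')\big]ds\Big|\le3\delta.
\]
Hence $|P(\theta)-P'(\theta)|\le4\delta+L\int_{-D}^\theta|P-P'|\,ds$, and so $\|P-P'\|\le4E\delta$.

Cover the compact closure of $\Lambda(K_{\bar R})$ by finitely many open $\delta$-balls with centers $\Lambda(X^j,U^j)$. Let $\{\phi_j\}$ be a subordinate continuous partition of unity. Then
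\[
\sum_j\phi_j(\Lambda(X,U))\,\cP(X^j,U^j)(\theta)
\]
is within $4E\delta$ of $\cP(X,U)(\theta)$. It is a continuous function of $(\theta,\Lambda)$ on a compact set, so a network $\Psi$ approximates it within $\delta$. Take $\delta=\epsilon/(4E+1)$.

Finally, $\cM(X,U)$ is a Lipschitz function of $\cP(X,U)(0)$ on $K_{\bar R}$. The same argument with a smaller $\delta$ therefore applies to $\cM$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
\begin{proof}
Let $A(\theta)$ be the transition matrix of \eqref{eq:var} from $-D$ to $\theta$. Since $|f_x|\le L$, the norms of $A$, $A^{-1}$ and $\Phi$ are at most $E$. Also $A(0)=\Phi(\theta)A(\theta)$.

Let $x=\cP(X+\sqrt\epsilon\,\mathbf e_j,U)-\cP(X,U)$. Then $|x(s)|\le e^{L(s+D)}\sqrt\epsilon$, and $x$ solves \eqref{eq:var} up to a forcing term of size at most $\omega(E\sqrt\epsilon)|x|$. Variation of constants gives
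\[
|x(\theta)-\sqrt\epsilon\,A(\theta)\mathbf e_j|\le DE\,\omega(E\sqrt\epsilon)\sqrt\epsilon.
\]
Replacing $\cP$ by $\hat\cP$ changes $x$ by at most $2\epsilon$. Summing the squared column errors yields
\[
\|S-A\|\le\frac{g(\epsilon)}{4E^2}\le\frac1{2E}.
\]
Thus $S(\theta)$ is invertible and $|S(\theta)^{-1}|\le2E$. The identity
\[
G(\theta)-\Phi(\theta)=\big[(S-A)(0)-\Phi(\theta)(S-A)(\theta)\big]S(\theta)^{-1}
\]
now gives $|G(\theta)-\Phi(\theta)|\le(1+E)g(\epsilon)/(2E)\le g(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
There are four parts: (a) an a priori bound on $\Delta$, (b) contraction of $\Delta$, (c) comparison with the nominal loop, and (d) the estimate on $\Gamma$. Define
\[
c_2=EQ(3C_\cP+NE+8),\quad c_3=L_Fc_2+1,\quad c_4=L_Fc_1.
\]
Choose $\epsilon^*$ by \eqref{eq:thr}, omitting the first condition if Assumption~\ref{a:c1} is not made. Require $8QE\nu^*\le1$. One further restriction is imposed in part (c). Write $\bar\nu=\nu$ under Assumption~\ref{a:c1}, and $\bar\nu=\nu+\epsilon$ otherwise.

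Put $p(t)=X(t+D)$, so that $\dot p=f(p,U(t))+d(t+D)$ for $t\ge-D$. Comparing $p$ with $\cP(X(0),U_0)$ by Gronwall's inequality gives
\begin{equation}\label{eq:start}
|p(t)|\le\min\{a(R),C_\cP\Gamma(0)\}+E\nu,\quad t\in[-D,0].
\end{equation}
In particular, $|p|\le\rho-1<b$ on $[-D,0]$. Between updates $\hat Z$ is a nominal solution, so it cannot escape. Let $T^*>0$ be the supremum of those $T$ for which $p$ exists and $|p|\le b+1$ on $[-D,T]$. Until we show that $T^*=\infty$, all times are smaller than $T^*$.

\noindent\underline{\textbf{(a) An a priori bound}}
We claim that
\begin{equation}\label{eq:apriori}
|\Delta(t)|\le2QE(\epsilon+\nu)\le\tfrac12.
\end{equation}
Suppose this holds on $[0,t_k)$, which is vacuous for $k=0$. Then $|\hat Z|\le b+2$ there, so $\|U_{t_k}\|\le\bar R$. Also $|Y_k|+\sqrt\epsilon\le b+3\le\bar R$. Hence all evaluations at $t_k$ take place in $K_{\bar R}$. With $P_k=\cP(Y_k,U_{t_k})$, Gronwall's inequality gives
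\begin{equation}\label{eq:Pk}
|p(t_k+\theta)-P_k(\theta)|\le E\nu,\qquad\theta\in[-D,0].
\end{equation}

Let $k\ge1$. The ball in \eqref{eq:reset} contains $P_k(0)$, so its distance from $p(t_k)$ is at most $E\nu$. The projection is nonexpansive and the ball has diameter $2\epsilon$. Therefore
\begin{equation}\label{eq:proj}
|\Delta(t_k)|\le\min\big\{2\epsilon,\,|\Delta(t_k^-)-\hat\Delta_k|\big\}+E\nu.
\end{equation}
For $k=0$, the ball in \eqref{eq:init} contains $P_0(0)$ by Lemma~\ref{lem:lip}. Thus $|\hat Z(0)-P_0(0)|\le\min\{\epsilon,2r_0\}$. Since $r_0\le C_\cP(\Gamma(0)+\nu)$,
\begin{equation}\label{eq:D0}
|\Delta(0)|\le\min\{\epsilon+E\nu,\ 2C_\cP\epsilon_0+3C_\cP\nu\}.
\end{equation}

On $[t_k,t_{k+1})$ we have
\begin{equation}\label{eq:Dflow}
\dot\Delta=f(\hat Z,U)-f(p,U)-d(t+D).
\end{equation}
As long as $|\Delta|\le1$, this gives $|\dot\Delta|\le L|\Delta|+\|d\|$, and so
\begin{equation}\label{eq:between}
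|\Delta(t)|\le Q\big(|\Delta(t_k)|+\nu\big).
\end{equation}
By \eqref{eq:proj} and \eqref{eq:D0}, the right-hand side is at most $2QE(\epsilon+\nu)\le1/2$. Hence $|\Delta|$ never reaches $1$, and \eqref{eq:apriori} follows by induction.

\noindent\underline{\textbf{(b) Contraction of the prediction error}}
We prove that
\begin{equation}\label{eq:decay}
|\Delta(t)|\le c_1\epsilon_0e^{-\lambda t}+c_2\bar\nu.
\end{equation}
If Assumption~\ref{a:c1} is not made, or if $\nu>\epsilon$, this follows from \eqref{eq:apriori}. So let Assumption~\ref{a:c1} hold and let $\nu\le\epsilon$.

Let $k^*$ be the first index with $t_{k^*}\ge D$. Then $t_{k^*}<D+H$. At most $N-1$ updates lie in $(0,D)$, and by \eqref{eq:proj} each raises $|\Delta|$ by at most $E\nu$. Using \eqref{eq:D0} and \eqref{eq:Dflow}, for $t<t_{k^*}$ we obtain
\[
|\Delta(t)|\le EQ\big(2C_\cP\epsilon_0+(3C_\cP+NE)\nu\big).
\]
This implies \eqref{eq:decay} on $[0,t_{k^*})$.

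Now let $k\ge k^*$ and put $m_k=\sup_{[t_k-D,t_k)}|\Delta|$. By \eqref{eq:apriori}, $m_k+E\nu\le5QE\epsilon$. On this window, \eqref{eq:Pk} shows that the segment from $p(t)$ to $\hat Z(t)$ lies within $m_k+E\nu$ of $P_k(t-t_k)$. Between jumps, \eqref{eq:Dflow} therefore reads
\[
\dot\Delta=f_x\big(P_k(t-t_k),U(t)\big)\Delta+r(t)-d(t+D),
\]
where $|r(t)|\le\omega(5QE\epsilon)m_k$. Since $p$ is continuous, the jumps of $\Delta$ are the $J_j$. Let $\Phi_k$ be the matrix of Lemma~\ref{lem:gain} at $(Y_k,U_{t_k})$. Variation of constants gives
\begin{align*}
\Delta(t_k^-)={}&\Phi_k(-D)\Delta(t_k-D)\\
&+\sum_{j:\,t_k-D<t_j<t_k}\Phi_k(t_j-t_k)J_j\\
&+\int_{t_k-D}^{t_k}\Phi_k(t-t_k)\big(r(t)-d(t+D)\big)dt.
\end{align*}
The sum has at most $N-1$ terms, and each satisfies $|J_j|\le2m_k$. Moreover,
\[
\hat Z(t_k-D)-Y_k=\Delta(t_k-D)+X(t_k)-Y_k.
\]
Condition \eqref{eq:thr} implies $g(\epsilon)\le1$. Lemma~\ref{lem:gain} then gives $\|G_k-\Phi_k\|\le g(\epsilon)$ and $\|G_k\|\le2E$. Subtracting \eqref{eq:est}, we find
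\[
|\Delta(t_k^-)-\hat\Delta_k|\le\eta(\epsilon)m_k+2E\nu.
\]
With \eqref{eq:proj} and \eqref{eq:between}, this yields
\[
|\Delta(t)|\le Q\eta(\epsilon)m_k+4QE\nu,\qquad t\in[t_k,t_{k+1}).
\]
If \eqref{eq:decay} holds before $t_k$, then for such $t$,
\[
m_k\le e^{\lambda(D+H)}\big(c_1\epsilon_0e^{-\lambda t}+c_2\nu\big).
\]
By \eqref{eq:thr} and $c_2\ge8QE$, the bound \eqref{eq:decay} extends to $[t_k,t_{k+1})$. This completes the induction.

\noindent\underline{\textbf{(c) Comparison with the nominal loop}}
Let $\tilde F=F\circ\Pi_{B_{b+2}}$, which is globally Lipschitz with constant $L_F$. Nominal solutions starting in $B_\rho$ stay in $B_b$, where $\tilde F=F$.

We first recall a standard robustness property of $\mathcal{KL}$ bounds (cf.\ \cite[Ch.~7]{gst}) and include its proof. Let $\chi(\mu)$ be the supremum of $|\xi(t)|-\beta(|\xi(0)|,t)$ over $t\ge0$ and over all solutions of $\dot\xi=\tilde F(\xi)+w$ with $|\xi(0)|\le\rho$ and $\|w\|\le\mu$. The function $\chi$ is nondecreasing and $\chi(0)=0$. We claim that $\chi(\mu)\to0$ as $\mu\to0$.

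Given $\delta\in(0,1]$, choose $\delta'\in(0,\delta]$, then $\bar T>0$, and then $\mu>0$ such that
\[
\beta(\delta',0)\le\tfrac\delta2,\quad\beta(\rho,\bar T)\le\tfrac{\delta'}2,\quad\mu\bar Te^{L_F\bar T}\le\tfrac{\delta'}2.
\]
A perturbed solution starting in $B_\rho$ stays within $\delta'/2$ of the nominal one for a time $\bar T$. Hence $|\xi(t)|\le\beta(|\xi(0)|,t)+\delta$ on $[0,\bar T]$. By induction, $|\xi(j\bar T)|\le\delta'$ for all $j\ge1$, and so $|\xi(t)|\le\delta$ for $t\ge\bar T$. Thus $\chi(\mu)\le\delta$, which proves the claim.

Fix $\mu^*>0$ with $\chi(\mu^*)\le1/2$, and $\gamma_0\in\mathcal K$ with $\chi\le\gamma_0$ on $[0,\mu^*]$. Require $c_3\nu^*\le\mu^*/2$. If Assumption~\ref{a:c1} is not made, also require $c_3\epsilon^*\le\mu^*/2$. Then $c_3\bar\nu\le\mu^*$.

For $t\ge0$, the plant satisfies $\dot p=\tilde F(p)+w$, where
\[
w=f(p,\kappa(\hat Z))-f(p,\kappa(p))+d(t+D).
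\]
Since $|w|\le L_F|\Delta|+\nu$, the bound \eqref{eq:decay} lets us write $w=w_1+w_2$ with measurable parts satisfying
\[
|w_1(t)|\le c_4\epsilon_0e^{-\lambda t},\qquad|w_2(t)|\le c_3\bar\nu.
\]
We absorb $w_1$ into the initial condition, as in the classical construction of an asymptotic phase. For $T<T^*$, let $\xi_T$ solve $\dot\xi=\tilde F(\xi)+w_2$ backward from $\xi_T(T)=p(T)$. Gronwall's inequality in reverse time and $\lambda\ge L_F+1$ give, for $t\in[0,T]$,
\begin{align}
|p(t)-\xi_T(t)|&\le\int_t^Te^{L_F(s-t)}|w_1(s)|\,ds\nonumber\\
&\le c_4\epsilon_0e^{-\lambda t}.\label{eq:back}
\end{align}
By \eqref{eq:thr}, $|\xi_T(0)|\le|p(0)|+c_4\epsilon_0\le\rho$. Consequently,
\begin{equation}\label{eq:pT}
|p(T)|=|\xi_T(T)|\le\beta\big(|p(0)|+c_4\epsilon_0,T\big)+\chi(c_3\bar\nu).
\end{equation}
The right-hand side is at most $b+1/2$, so $T^*=\infty$. Now \eqref{eq:decay} and \eqref{eq:pT} give \eqref{eq:err} and \eqref{eq:same}, with $C=\max\{c_1,c_2,c_4\}$ and $\gamma(s)=\gamma_0(c_3s)$.

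If $\bar\nu=0$, then $w_2=0$ and every $\xi_T$ is nominal. Choose a sequence $T\to\infty$ along which $\xi_T(0)$ converges. Passing to the limit in \eqref{eq:back} gives \eqref{eq:shadow}.

\noindent\underline{\textbf{(d) The estimate on $\Gamma$}}
Define
\begin{align*}
\tilde\beta(s,t)&=\beta\big(2(C_\cP+c_4)s,t\big)+c_1se^{-\lambda t},\\
\tilde\gamma(s)&=\beta(2Es,0)+\gamma(s)+c_2s.
\end{align*}
Combine \eqref{eq:start}, \eqref{eq:decay} and \eqref{eq:pT} with $\epsilon_0\le\Gamma(0)$ and $\beta(x+y,t)\le\beta(2x,t)+\beta(2y,0)$. For $t\ge0$, both $|p(t)|$ and $|\hat Z(t)|$ are then at most $\tilde\beta(\Gamma(0),t)+\tilde\gamma(\bar\nu)$. Also $|U(t)|\le C_\kappa|\hat Z(t)|$. On $[-D,0)$, both $|p|$ and $|U|$ are at most $\tilde\beta(\Gamma(0),0)+\tilde\gamma(\bar\nu)$. Since $X(t)=p(t-D)$, estimate \eqref{eq:main} follows with
\begin{align*}
\beta^*(s,t)&=(2+C_\kappa)\,\tilde\beta\big(s,\max\{t-D,0\}\big),\\
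\alpha^*(s)&=(2+C_\kappa)\,\tilde\gamma(s).
\end{align*}
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:global} and \ref{cor:track}}\label{app:cor}
\begin{proof}
For Corollary~\ref{cor:global}, let $\beta_R^*$ be the function that Theorem~\ref{thm:main} provides for the radius $R$. The locally finite sum
\[
\bar\beta(s,t)=\sum_{R\ge1}\min\{1,\max\{0,s-R+2\}\}\,\beta_R^*(s,t)
\]
is of class $\mathcal{KL}$. It dominates $\beta_R^*(s,t)$ when $s\ge R-1$, which proves the estimate.

The Euler scheme $x_{j+1}=x_j+\int f(x_j,U(s))\,ds$ on $\ell$ equal subintervals of $[-D,0]$ has error $O(1/\ell)$ at the grid points, uniformly on each $K_s$ \cite[Lemma~2.5]{kk14}. The predictions in $\cP(K_s)$ are uniformly Lipschitz in $\theta$. Hence the piecewise constant interpolant is $\epsilon$-accurate for large $\ell$.

For Corollary~\ref{cor:track}, let $b\ge\rho$ bound all nominal solutions with $|\xi(0)|\le\rho$. Define $\bar R$ and $C_\kappa$ with suprema over $t$. The bounds $|p|\le a(R)$ on $[-D,0]$ and $|\Delta(0)|\le\epsilon$ replace \eqref{eq:start} and \eqref{eq:D0}. Parts (a) and (b) then apply with $\epsilon_0=\epsilon$, and \eqref{eq:apriori} rules out escape of $\hat Z$. In part (c) we have $w_2=0$, so \eqref{eq:back} shows that $\xi_T$ is a nominal solution starting in $B_\rho$. Hence $|p(T)|\le b$ and $T^*=\infty$. The same limit argument gives \eqref{eq:shadow}.
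\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
\begin{proof}
As before, put $p(t)=X(t+D)$. Let $p^\circ$ and $\Gamma^\circ$ denote $p$ and $\Gamma$ under exact predictor feedback with the same initial data. Thus $p^\circ=p$ on $[-D,0]$, and $p^\circ$ is nominal for $t\ge0$. Assumption~\ref{a:gas} and the Hurwitz condition give exponential decay of nominal solutions on bounded sets. With Lemma~\ref{lem:lip}, there are $C_0\ge1$ and $\mu_0>0$ such that
\[
\Gamma^\circ(t)\le C_0e^{-\mu_0t}\Gamma(0)\quad\text{whenever }\Gamma(0)\le R.
\]
Choose $\bar T>0$ with $C_0e^{-\mu_0\bar T}\le1/4$. Put $\bar R=2C_0R+1$, and let $\epsilon\le1$.

For $z=(X,U)$, write $|z|=|X|+\|U\|$. Let $\cM_0$ be the linear operator obtained by replacing $f$ and $\kappa$ with their linearizations in the definition of $\cM$. Differentiability at the origin and Gronwall's inequality give
\[
\varpi(r):=\sup_{0<|z|\le r}\frac{\|\cM(z)-\cM_0z\|}{|z|}\to0\quad\text{as }r\to0.
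\]
Let $0<|z|\le\bar R$ and $q=\min\{1,|z|/\sqrt\epsilon\}$. We claim that
\begin{equation}\label{eq:rel}
\|q\hat\cM(z/q)-\cM(z)\|\le\sigma|z|,\quad\sigma:=\sqrt\epsilon+2\varpi(\sqrt\epsilon).
\end{equation}
If $q=1$, the left-hand side is at most $\epsilon\le\sqrt\epsilon|z|$. If $q<1$, then $|z/q|=\sqrt\epsilon$ and $q\epsilon=\sqrt\epsilon|z|$. In that case both $q\cM(z/q)$ and $\cM(z)$ are within $\varpi(\sqrt\epsilon)|z|$ of $\cM_0z$. This proves \eqref{eq:rel}.

Suppose that $\Gamma(T_j)\le2C_0\Gamma(0)$ for all $j\le i$. Let $\zeta_j$ be the nominal solution with $\zeta_j(T_j)=p(T_j)$. The $\zeta_j$ and $p^\circ$ lie in a ball determined by $R$. We take Lipschitz constants of $\kappa$ on the unit enlargement of this ball, and of $f$ on the product of that enlargement with its image under $\kappa$. For small $\sigma$, all deviations below are smaller than one, so these constants remain valid by continuation. The letter $c$ denotes constants independent of $i$, $\epsilon$ and the schedule.

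On $[T_j,T_{j+1})$, \eqref{eq:rel} gives $|\hat Z-\zeta_j|\le2C_0\sigma\Gamma(0)$. Comparing $\dot p=f(p,\kappa(\hat Z))$ with the equation for $\zeta_j$ over a time of at most $h$ gives $|p-\zeta_j|\le c\sigma\Gamma(0)$. Hence
\[
|\hat Z-p|+|\dot p-F(p)|\le c\sigma\Gamma(0)\quad\text{a.e.\ on }[0,T_{i+1}).
\]
A second application of Gronwall's inequality bounds $|p-p^\circ|$, and then $|U-\kappa(p^\circ)|$, by $c\sigma\Gamma(0)$ up to time $\min\{T_{i+1},\bar T+h\}$. Therefore
\[
\Gamma(t)\le\Gamma^\circ(t)+c\sigma\Gamma(0),\qquad t\le\min\{T_{i+1},\bar T+h\}.
\]
Choose $\epsilon^*$ so that $c\sigma\le1/4$. Induction on $i$ gives $\Gamma(t)\le2C_0\Gamma(0)$ on $[0,\bar T+h]$. The interval $[\bar T,\bar T+h]$ contains a sampling time, and at that time $\Gamma\le\Gamma(0)/2$. Restarting the argument there and iterating yields
\[
\Gamma(t)\le4C_0\,2^{-t/(\bar T+h)}\,\Gamma(0).
\]
\end{proof}

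\end{document}
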